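# Sleeping OSMD Revisited: A Short Proof of the Actor-Curator Regret Bound via Gap Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-Curator (Gu et al., 2026) chooses training problems with a bandit learner that sees a random candidate set in each round. Its main theorem bounds the dynamic regret by $O(T^{2/3}V_T^{1/3})$, where $V_T$ is the total variation of the utilities. We give a one-page proof of this rate from a ratio of two weights, the variance of an average and a geometric series. It uses no potential function, mirror-descent inequality or tail bound. The printed statement needs two corrections. First, the exploration floor has to act on the sampling distribution: built into the stored weights, it causes **linear regret** even when $V_T=1$. Second, the rate becomes $\sqrt T$ when $V_T<T^{-1/2}$. With these corrections we obtain the bound for the original comparator, estimator and tuning, **with no logarithmic loss**, and also for every larger step size.

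## 1 Introduction

Adaptive selection of training problems can be modeled as a bandit problem whose rewards drift as the model learns. Gu et al. (2026) study a two-stage version. A random candidate set is drawn from a problem bank, and a *curator* trained by online stochastic mirror descent (OSMD) samples from that set. Their Theorem 2, restated in their App. D, asserts dynamic regret $O(T^{2/3}V_T^{1/3})$ against the best available arm, with forced exploration not charged. Their argument has six lemmas and follows a KL potential across rounds. This is delicate, because both the candidate set and the comparator change in every round.

Here we bound the regret of each round directly. Since the comparator also explores, only the probability **above the exploration floor** incurs regret. The floor keeps all loss estimates accurate. An arm whose gap is comparable to the estimation error costs little, and an arm with a larger gap has exponentially small weight.

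The theorem cannot be proved exactly as printed. Gu et al. describe the floor in two inequivalent ways, and the bound is false for the version in their appendix. We prove it for the version that combines the multiplicative update and the clipped sampling distribution of their Sec. 3.3.

The paper makes two contributions:

- **An elementary proof of the regret bound.** Theorem 2 gives $O(\max\{T^{2/3}V_T^{1/3},\sqrt T\})$ for any unbiased feedback of bounded variance and any fixed proposal distribution. The whole proof is in App. B.
- **Counterexamples that justify the corrections.** A floor on the stored weights forces linear regret, and the $\sqrt T$ term cannot be removed (Sec. 4).

## 2 Problem formulation

### 2.1 Sleeping bandit setting

There are $K$ arms and $T$ rounds. Let $\mathcal F_t$ be the history through round $t$. The loss vector $l_t\in[-1,1]^K$ is $\mathcal F_{t-1}$-measurable. This includes any fixed sequence of losses in $[0,1]^K$, and it includes utilities through $l_t=-u^t$. The variation is

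$$
V_T=\mathbb E\sum_{t=2}^T\|l_t-l_{t-1}\|_\infty .
$$

In round $t$, a candidate set $S_t\subseteq[K]$ of size $k$ is drawn from a fixed distribution, independently of $\mathcal F_{t-1}$. Write $\rho_i=\Pr(i\in S_t)\ge\rho_{\min}>0$. The curator then plays a distribution $\nu_t$ on $S_t$.

### 2.2 Feedback

At the end of the round, the curator receives an $\mathcal F_t$-measurable vector $\hat l_t\in\mathbb R^K$ such that, for all $i$,

$$
\mathbb E[\hat l_{t,i}\mid\mathcal F_{t-1}]=l_{t,i},
\qquad
\mathbb E\big[(\hat l_{t,i}-l_{t,i})^2\big]\le\sigma^2 .
\tag{1}
$$

Theorem 1 verifies (1) for importance-weighted bandit feedback.

### 2.3 Best-available regret

Fix an exploration level $\alpha\in(0,1/k)$, and let $m_t$ minimize $l_{t,i}$ over $i\in S_t$. We use the comparator and regret of Gu et al. (App. D):

$$
q_t=(1-k\alpha)e_{m_t}+\alpha\mathbf 1_{S_t},
\qquad
r_t=\langle\nu_t-q_t,l_t\rangle,
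\qquad
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^Tr_t .
$$

Since $\sum_{i\in S_t}(\nu_t(i)-\alpha)=1-k\alpha$, we have

$$
r_t=\sum_{i\in S_t}\big(\nu_t(i)-\alpha\big)\big(l_{t,i}-l_{t,m_t}\big).
\tag{2}
$$

Throughout, $O(\cdot)$ hides constants that do not depend on $T$ or $V_T$.

### 2.4 Challenges in the printed statement

For a positive vector $p$ and $i\in S$, write $p(i\mid S)=p_i/\sum_{j\in S}p_j$. Three points must be settled before the theorem can be proved.

- **Placement of the floor.** Sec. 3.3 of Gu et al. gives a multiplicative update and requires sampling probabilities of at least $\alpha$. Their Algorithm 2, with the constraint set specified in their Lemma 3, instead projects the stored vector onto $\{p:p_i\ge\alpha\ \forall i\}$ and plays $p_t(\cdot\mid S_t)$. We call this the *stored-floor* version. Proposition 1 refutes the bound for it, so we clip only when sampling.
- **Small variation.** At $V_T=0$ the printed bound is zero, although the first round already has positive regret whenever the candidates' losses differ. An extra term is needed.
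- **Implicit hypotheses.** Their proof restarts the curator periodically, tunes it using $V_T$, and uses a second-moment bound on the feedback. We make these hypotheses explicit.

## 3 Method

### 3.1 Overview of the algorithm

> **Algorithm 1: Sleeping OSMD with clipped sampling**
>
> **Input:** step size $\eta>0$, block length $L$, exploration level $\alpha$.
>
> For $t=1,\dots,T$:
>
> 1. **Restart.** If $L$ divides $t-1$, reset $p_t$ to the uniform distribution on $[K]$.
> 2. **Selection.** Observe $S_t$ and play a distribution $\nu_t$ on $S_t$ satisfying
> $$\alpha\le\nu_t(i)\le\alpha+p_t(i\mid S_t)\qquad(i\in S_t).\tag{3}$$
> 3. **Update.** Receive $\hat l_t$ and set $p_{t+1,i}\propto p_{t,i}\exp(-\eta\hat l_{t,i})$.

Step 3 is the OSMD step on the simplex with the negative-entropy regularizer. Condition (3) covers both usual ways of enforcing a floor.

**Mixing.** The Exp3 rule $\nu_t(i)=\alpha+(1-k\alpha)p_t(i\mid S_t)$ (Auer et al., 2002) satisfies (3).

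**Projection.** So does $\nu_t(i)=\max\{\alpha,\lambda p_t(i\mid S_t)\}$, with $\lambda$ chosen to give total mass one. Indeed $\lambda\in(0,1]$, since the mass is $k\alpha<1$ at $\lambda=0$ and at least $1$ at $\lambda=1$. By the KKT conditions, this is the KL projection of $p_t(\cdot\mid S_t)$ onto the set $\Delta_\alpha(S_t)$ of distributions on $S_t$ with floor $\alpha$. Between restarts it therefore equals

$$
\arg\min_{\nu\in\Delta_\alpha(S_t)}\big\{\eta\langle\nu,\hat l_{t-1}\rangle+\mathrm{KL}(\nu\,\|\,p_{t-1})\big\}.
$$

This is the constrained mirror step of Gu et al., taken once the candidates are known and not written back into the weights.

### 3.2 Two-stage sampling

**Loss estimation.** The curator draws arms $a_{t,1},\dots,a_{t,s}$, each with law $\nu_t$, and observes $Y_{t,1},\dots,Y_{t,s}$. Suppose that, given $\mathcal F_{t-1}$, $S_t$ and $a_{t,j}$, the observation $Y_{t,j}$ has mean $l_{t,a_{t,j}}$ and second moment at most $M$. Set $\hat l_{t,i}=0$ for $i\notin S_t$, and otherwise

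$$
\hat l_{t,i}=\frac1s\sum_{j=1}^s\frac{\mathbb I\{a_{t,j}=i\}\,Y_{t,j}}{\rho_i\,\nu_t(i)} .
\tag{4}
$$

**Theorem 1 (Unbiasedness and variance).** *The estimator (4) satisfies (1) with $\sigma^2=M/(\alpha\rho_{\min})$.*

The proof is in App. A. For $s=1$, (4) is the two-stage utility estimator of Gu et al. with its sign reversed. Their appendix uses uniform candidate sets and exact observations. There (4) is $K/k$ times their $\widehat L_t$, which only rescales $\eta$, and $\sigma^2=K/(k\alpha)$.

**Regret guarantee.** Our main result is the following form of their theorem.

**Theorem 2.** *Under (1), for every $\eta>0$ and every integer $1\le L\le T$, Algorithm 1 satisfies*

$$
\mathrm{Reg}_T\le\frac{4T}{L}\Big(1+\frac k\eta+4\sigma\sqrt{kL}\Big)+6LV_T .
\tag{5}
$$

*In particular, let $V=\max\{V_T,T^{-1/2}\}$ and $L=\lceil(T/V)^{2/3}\rceil$. If $\eta\ge c/\sqrt L$ for some $c>0$, then*

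$$
\mathrm{Reg}_T\le\Big(16+\frac{4k}{c}+16\sigma\sqrt k\Big)\max\big\{T^{2/3}V_T^{1/3},\sqrt T\big\}.
\tag{6}
$$

*Thus $\mathrm{Reg}_T=O(T^{2/3}V_T^{1/3})$ whenever $V_T\ge T^{-1/2}$.*

The proof is in App. B. Bound (5) covers the tuning $L\asymp(T/V_T)^{2/3}$, $\eta\asymp(V_T/T)^{1/3}$ of Gu et al. Up to constants, $V_T\ge T^{-1/2}$ is exactly the condition that their block length fits in the horizon.

## 4 Necessity of the corrections

The results of this section are proved in App. C. None is used in the proof of Theorem 2.

### 4.1 The stored floor

**Proposition 1 (Linear regret).** *Let $2\le k<K$ and $T\ge2$, with uniform candidate sets. Suppose the curator fixes a positive vector $p_t$ before seeing $S_t$ and plays $p_t(\cdot\mid S_t)$. Suppose also that $p_t(i\mid S)\ge\alpha$ for every $k$-set $S$ and every $i\in S$. For the losses $l_1=0$ and $l_{t,i}=i/K$ $(t\ge2)$, we have $V_T=1$ and*

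$$
\mathrm{Reg}_T\ge\gamma\,(T-1),
$$

*where $\gamma>0$ depends only on $K,k,\alpha$. For $K=3$, $k=2$ and $\alpha=1/10$, one can take $\gamma=1/60$.*

Since $p_t(i\mid S)\ge p_{t,i}$ for a probability vector, this applies to the stored-floor version with any step size and any restart schedule. It also shows that the original argument must have a gap. One occurs in Lemma 4 of Gu et al., which is derived for an unprojected update on one candidate set. It is then stated, and telescoped in their Lemma 6, across different candidate sets.

When every arm is always available, the stored floor does no harm. We record this classical case for completeness.

**Proposition 2 (No sleeping arms).** *Let $k=K$, with fixed losses in $[0,1]$ observed exactly. With $L$ as in (6) and $\eta=L^{-1/2}$, the restarted stored-floor version has regret $O(\max\{T^{2/3}V_T^{1/3},\sqrt T\})$.*

### 4.2 Small variation and large problem banks

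**Proposition 3.** *Let $k=2$, with uniform candidate sets. Consider any curator that respects the floor and learns about the losses only through its observations. In each case below, some loss sequence with $V_T=0$ gives the stated bound.*

1. *If $K=2$, $s=1$ and observations carry independent standard Gaussian noise, then $\mathrm{Reg}_T\ge(1-2\alpha)\sqrt T/4$.*
2. *If $K=8T$, $\alpha\le1/4$ and observations are exact, then $\mathrm{Reg}_T\ge T/16$.*

Part 1 shows that the $\sqrt T$ in (6) is needed. Part 2 shows that the constant in any bound of the form (6) must grow at least like $\sqrt K$. For fixed $k$ and $\alpha$, ours has this order. In particular, the explicit constant at the end of App. D of Gu et al., which does not involve $K$, is unattainable.

## 5 Related work

**Non-stationary bandits.** The variation budget, the restart scheme and the $T^{2/3}V_T^{1/3}$ rate are due to Besbes et al. (2019). They apply the adversarial regret bound of Exp3 in each block, and recent analyses follow the same route (e.g., Sahu and Wells, 2026). We keep their blocks and, like Gu et al., freeze the losses at the start of each one. Splitting estimation error into drift and noise is standard for windowed and restarted confidence-bound methods (Cheung et al., 2019; Zhao et al., 2020). Our proof needs neither an adversarial regret bound nor confidence intervals.

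**Sleeping bandits.** Varying action sets were studied by Kanade et al. (2009) and Kleinberg et al. (2010). Saha et al. (2020) apply the exponential-weights regret inequality on each fixed set and average over an independent candidate set. We know of no earlier correct proof of the present theorem. The shortest route we know from the literature would combine their argument with restarts, and so would rest on the potential argument behind that inequality and on a step size tuned from both sides. We share their use of identically distributed candidate sets, but replace the inequality by $p(i\mid S)\le p_i/p_m$ for $m\in S$.

**Exponential weights in stochastic environments.** Bounding an arm's weight through its estimated gap is an established idea (Cesa-Bianchi and Fischer, 1998; Seldin and Slivkins, 2014). The closest argument is that of Mourtada and Gaïffas (2019). They use the worst-case Hedge bound for an initial phase, and then use concentration to show that empirical gaps exceed half the true gap. We borrow the half-gap comparison. By splitting the arms at a multiple of the *realized* error, we avoid the initial phase, the tail bounds and any minimum-gap assumption.

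## 6 Limitations

Theorem 2 proves the corrected statement, since the literal one is false. Like the original, it concerns a tabular curator and needs $V_T$, or an upper bound on it, for tuning. It does not cover the neural curator or utilities that depend on the batch chosen in the same round. We treat $\alpha$ as fixed. With (4), our constant scales as $\alpha^{-1/2}$, so we do not recover the logarithmic dependence on $1/\alpha$ displayed by Gu et al. We make no claim about the algorithm with no floor.

## 7 Conclusion

When forced exploration is not charged, the regret of the curator reduces to the error of an average. The floor controls the noise of that average and the restarts control its bias. The exponential weights only have to favor arms that look better, which is why the step size needs no upper bound.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
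- O. Besbes, Y. Gur, and A. Zeevi. Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards. *Stochastic Systems*, 2019. arXiv:1405.3316.
- N. Cesa-Bianchi and P. Fischer. Finite-time regret bounds for the multiarmed bandit problem. *ICML*, 1998.
- W. C. Cheung, D. Simchi-Levi, and R. Zhu. Hedging the drift: Learning to optimize under non-stationarity. arXiv:1903.01461, 2019.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- Z. Gu, J. Light, R. Astudillo, Z. Ye, L. He, H. P. Zou, W. Cheng, S. Paternain, P. S. Yu, and Y. Yue. Actor-Curator: Co-adaptive curriculum learning via policy-improvement bandits for scalable RL post-training. arXiv:2602.20532, 2026.
- V. Kanade, H. B. McMahan, and B. Bryan. Sleeping experts and bandits with stochastic action availability and adversarial rewards. *AISTATS*, 2009.
- R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.
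- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- J. Mourtada and S. Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. *JMLR*, 2019. arXiv:1809.01382.
- A. Saha, P. Gaillard, and M. Valko. Improved sleeping bandits with stochastic actions sets and adversarial rewards. *ICML*, 2020. arXiv:2004.06248.
- S. Sahu and M. T. Wells. The price of current-effect inference in nonstationary multi-armed bandits. arXiv:2610.29982, 2026.
- Y. Seldin and A. Slivkins. One practical algorithm for both stochastic and adversarial bandits. *ICML*, 2014.
- P. Zhao, L. Zhang, Y. Jiang, and Z.-H. Zhou. A simple approach for non-stationary linear bandits. *AISTATS*, 2020. arXiv:2103.05324.

## A Loss estimation

**Proof of Theorem 1.** Let $Z$ be one of the $s$ terms averaged in (4). Given $\mathcal F_{t-1}$ and $S_t$, its mean is $\mathbb I\{i\in S_t\}\,l_{t,i}/\rho_i$. Since $\nu_t(i)\ge\alpha$ on $S_t$, its second moment is at most $\mathbb I\{i\in S_t\}\,M/(\alpha\rho_i^2)$. Averaging over $S_t$ gives conditional mean $l_{t,i}$ and second moment at most $M/(\alpha\rho_i)$. The average of the $s$ terms has the same mean and, by convexity, obeys the same second-moment bound. Subtracting the conditional mean can only reduce the second moment. $\square$

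## B Regret Analysis

This appendix proves Theorem 2. We bound one round's regret by an estimation error, bound that error, and sum.

Fix a block with first round $\tau$. Let $D$ be the sum of $\|l_t-l_{t-1}\|_\infty$ over its rounds $t>\tau$, so that $\|l_t-l_\tau\|_\infty\le D$ throughout the block. For a round $t=\tau+n$ of the block with $n\ge1$, define

$$
\bar l_t=\frac1n\sum_{j=\tau}^{t-1}\hat l_j,
\qquad
\varepsilon_t=\max_{i\in S_t}|\bar l_{t,i}-l_{\tau,i}| .
$$

The update rule gives $p_{t,i}\propto\exp(-\eta n\,\bar l_{t,i})$. For a set $S$ and $i\in S$, put

$$
g_i(S)=l_{\tau,i}-\min_{j\in S}l_{\tau,j},
\qquad
h_n(S)=\sum_{i\in S}g_i(S)\,e^{-\eta n g_i(S)/2}.
$$

### B.1 One-Round Bound

The first lemma holds on every sample path.

**Lemma 1.** $\;r_t\le2D+4\varepsilon_t+h_n(S_t)$.

**Proof.** Write $g_i=g_i(S_t)$ and $x_i=\nu_t(i)-\alpha$. The $x_i$ are nonnegative and sum to at most $1$, so (2) gives

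$$
r_t\le2D+\sum_{i\in S_t}x_ig_i .
$$

The arms with $g_i\le4\varepsilon_t$ contribute at most $4\varepsilon_t$ to the sum. Let $m$ minimize $l_{\tau,i}$ over $S_t$. If $g_i>4\varepsilon_t$, then $\bar l_{t,i}-\bar l_{t,m}\ge g_i-2\varepsilon_t\ge g_i/2$. By (3),

$$
x_i\le p_t(i\mid S_t)\le\frac{p_{t,i}}{p_{t,m}}\le e^{-\eta ng_i/2}.
$$

These arms therefore contribute at most $h_n(S_t)$. $\square$

### B.2 Moment Lemma

The second lemma splits the error into drift and noise.

**Lemma 2.** $\;\mathbb E\,\varepsilon_t\le\mathbb E D+\sigma\sqrt{k/n}$.

**Proof.** Let $N=\frac1n\sum_{j=\tau}^{t-1}(\hat l_j-l_j)$. The vector $\bar l_t-N$ is an average of loss vectors from the block, so $\varepsilon_t\le D+\max_{i\in S_t}|N_i|$. By (1), $N_i$ is an average of $n$ martingale differences. These are uncorrelated, so $\mathbb EN_i^2\le\sigma^2/n$. Since $S_t$ is independent of $N$ and $\sum_i\rho_i=k$,

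$$
\Big(\mathbb E\max_{i\in S_t}|N_i|\Big)^2
\le\mathbb E\sum_{i\in S_t}N_i^2
=\sum_{i=1}^K\rho_i\,\mathbb EN_i^2
\le\frac{k\sigma^2}{n}.
\qquad\square
$$

### B.3 Proof of Theorem 2

For every $g>0$,

$$
\sum_{n\ge1}g\,e^{-\eta ng/2}=\frac{g}{e^{\eta g/2}-1}\le\frac2\eta .
$$

Each candidate set of the block is independent of $l_\tau$ and has the law of $S_\tau$. Hence, summing over the block,

$$
\sum_n\mathbb E\,h_n(S_{\tau+n})=\mathbb E\sum_nh_n(S_\tau)\le\frac{2k}\eta .
$$

The first round of the block costs at most $2$, by (2). For the other rounds, apply Lemmas 1 and 2 and use $\sum_{n=1}^{L}n^{-1/2}\le2\sqrt L$. The expected regret of the block is then at most

$$
2+\frac{2k}\eta+8\sigma\sqrt{kL}+6L\,\mathbb ED .
$$

There are $\lceil T/L\rceil\le2T/L$ blocks, and their values of $\mathbb ED$ sum to at most $V_T$. This proves (5).

For (6), note that $T^{-1/2}\le V\le2T$. So $x=(T/V)^{2/3}$ lies in $[1/2,T]$, and $L=\lceil x\rceil$ satisfies $x\le L\le\min\{2x,T\}$. With $\eta\ge c/\sqrt L$, (5) gives

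$$
\mathrm{Reg}_T\le\frac{4T}{\sqrt x}\Big(1+\frac kc+4\sigma\sqrt k\Big)+12xV
=\Big(16+\frac{4k}c+16\sigma\sqrt k\Big)T^{2/3}V^{1/3}.
$$

Finally, $T^{2/3}V^{1/3}=\max\{T^{2/3}V_T^{1/3},\sqrt T\}$. $\square$

## C Proofs for Section 4

By (2), any curator that respects the floor has $r_t\ge0$ in every round.

### C.1 Proof of Proposition 1

Put $\beta=1-(k-1)\alpha$ and $R=\beta/\alpha>1$. Fix $t\ge2$, condition on the history and on $p_t$, and write $p=p_t$. For $1\le i<j\le3$, let

$$
S_{ij}=\{i,j\}\cup\{4,\dots,k+1\},
$$

where the second set is empty if $k=2$.

The floor on $S_{13}$ gives $p(1\mid S_{13})\le\beta$ and $p(3\mid S_{13})\ge\alpha$, so $p_1/p_3\le R$. Hence $p_i/p_j\le\sqrt R$ for $(i,j)=(1,2)$ or for $(i,j)=(2,3)$.

Take $S=S_{ij}$ for such a pair. Its best arm is $i$, and the mass above the floor on its other arms is $z=\beta-p(i\mid S)$. In particular $p(j\mid S)\le\alpha+z$. Therefore $\beta-z\le\sqrt R\,(\alpha+z)$, that is,

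$$
z\ge z_0:=\frac{\alpha(R-\sqrt R)}{1+\sqrt R}>0 .
$$

Every other arm of $S$ has gap at least $1/K$, and $S_t=S$ with probability $1/\binom Kk$. By (2),

$$
\mathbb E\,r_t\ge\gamma:=\frac{z_0}{K\binom Kk}.
$$

For $K=3$, $k=2$ and $\alpha=1/10$, we get $R=9$, $z_0=3/20$ and $\gamma=1/60$. $\square$

### C.2 Proof of Proposition 2

This is the textbook argument (Lattimore and Szepesvári, 2020, Chs. 28 and 31). Let $\tilde p_i\propto p_{t,i}e^{-\eta\hat l_{t,i}}$, so that the updated vector $p_{t+1}$, before any restart, minimizes $\mathrm{KL}(\cdot\,\|\,\tilde p)$ over the closed convex set $\Delta_\alpha([K])$. For $u$ in that set, the Pythagorean inequality gives $\mathrm{KL}(u\|p_{t+1})\le\mathrm{KL}(u\|\tilde p)$ (Cover and Thomas, 2006, Theorem 11.6.1). Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $\log y\le y-1$, we obtain

$$
\begin{aligned}
\mathrm{KL}(u\|p_{t+1})-\mathrm{KL}(u\|p_t)
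&\le\eta\langle u,\hat l_t\rangle+\log\sum_ip_{t,i}e^{-\eta\hat l_{t,i}}\\
&\le\eta\langle u-p_t,\hat l_t\rangle+\frac{\eta^2}2\sum_ip_{t,i}\hat l_{t,i}^2 .
\end{aligned}
$$

By convexity, $\mathbb E[\hat l_{t,i}^2\mid\mathcal F_{t-1}]\le1/p_{t,i}$, so the last sum has expectation at most $K$.

In a block with $\tau$ and $D$ as in App. B, take $u=q_\tau$. Then $\mathrm{KL}(u\|p_\tau)\le\log K$ and $\langle u-q_t,l_t\rangle\le2D$. Summing, the expected regret of the block is at most $\eta^{-1}\log K+\eta KL/2+2LD$. Set $\eta=L^{-1/2}$ and sum over blocks as in App. B.3. $\square$

### C.3 Proof of Proposition 3

**Part 1.** We use the standard two-point method. Let $\delta=T^{-1/2}$, and consider the constant loss vectors $(\delta,0)$ and $(0,\delta)$. Whichever arm is pulled, one observation adds $\delta^2/2$ to the KL divergence between the two laws of the curator's history. The total is at most $1/2$, so Pinsker's inequality bounds their total variation distance by $1/2$.

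The round-$t$ regrets in the two environments are $\delta(\nu_t(1)-\alpha)$ and $\delta(\nu_t(2)-\alpha)$. As functions of the history, they are nonnegative and sum to $\delta(1-2\alpha)$. Their expectations under the respective laws therefore sum to at least $\delta(1-2\alpha)/2$. Sum over $t$ and take the worse environment.

**Part 2.** Give each arm a constant loss, drawn independently and uniformly from $\{0,1\}$. At most $2T$ arms have been candidates before round $t$, so $S_t$ avoids all of them with probability at least $1-4T/K=1/2$. On that event, its two losses are independent fair bits, independent of $\nu_t$. Each arm then has expected gap $1/4$, and (2) gives conditional expected regret $(1-2\alpha)/4\ge1/8$. The regret averaged over the loss vector is thus at least $T/16$, and so it is at least $T/16$ for some fixed vector. $\square$
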